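# Inductive Inference: Exact and Graded Forms of the Compression Characterization

Claude

*Autonomous unpublished manuscript*

A scientist has a program that is meant to predict an experiment, and it has been running for a long time without an answer. When should it be given up? L. Blum and M. Blum [2] proposed giving it up when a rival program accounts for the data much faster, as measured by an operator $\mathcal O$. Their main result, Theorem 4, concerns machines that are *strong* (or *reliable*) on the recursive functions. It consists of two inclusions. The everywhere $\mathcal O$-compressed functions are all identified by some strong machine, and the recursive functions identified by a strong machine are all everywhere compressed with respect to some operator.

We strengthen this theorem in two ways.

First, we obtain an equality. Every strong machine can be enlarged to one that identifies a recursive function *if and only if* that function is everywhere compressed with respect to one general recursive operator. The enlarged machine converges to a compression index for that same operator.

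Second, we determine how simple the operators can be. Operators that read their argument in $k$ rounds correspond to machines whose conjectures can be audited in $k$ rounds of experiments (Theorem 1). Each additional round adds power, even on 0-1 valued functions, and no $\Sigma^0_3$ family of total operators serves all strong machines (Theorem 2). In particular, the operator cannot be replaced by a fixed effective formula with recursive functions as parameters.

The model of identification is Gold's [6]. Characterizations for other kinds of machines were given by Wiehagen [10] and by Kinber and Zeugmann [7], and a principal example of [2] was studied further by Stephan and Zeugmann [9]. See [14, 15] for surveys. The closest work is Zeugmann's [11, 12, 13], which characterizes several identification types by the existence of fastest programs modulo an operator and studies the synthesis of such programs. We have seen only the abstracts of [11, 12], and we claim no novelty for synthesis as such. To our knowledge the equality, the correspondence by rounds and Theorem 2 are new.

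## 1. Introduction

Fix an acceptable numbering $(\phi_i)$ and any complexity measure $(\Phi_i)$ for it [3]. We put $\Phi_i(x)=\infty$ when $\phi_i(x)$ diverges, and $\Phi_i^*(m)=\max_{x\le m}\Phi_i(x)$. The maximum of the empty set is 0. We write $R$ for the set of total recursive functions, $\mu(f)$ for the least index of $f\in R$, and $f{\restriction}n$ for $(f(0),\dots,f(n-1))$. We fix a one-one recursive function pad with
$$\phi_{\mathrm{pad}(i,s)}=\phi_i,\qquad \mathrm{pad}(i,s)\ge\max\{i,s\}.$$

Only total functions will be identified, so the data may be sorted into increasing order. A *machine* is then a total recursive function $M$ on finite sequences. It *converges to $i$ on $f$* if $M(f{\restriction}s)=i$ for almost all $s$. It *identifies* $f$ if, in addition, $\phi_i=f$. Let $S_M$ be the set of $f\in R$ that $M$ identifies. $M$ is *strong on $R$* if it identifies every $f\in R$ on which it converges.

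An *operator* is an algorithm that computes a number $\mathcal O(g,m)$ from an input $m$ and an oracle $g$. We write $\mathcal O:R\to R$ if it halts whenever $g\in R$. It is *general recursive* if it halts whenever $g$ is total.

An index $i$ of $f\in R$ is an *$\mathcal O$-compression index* if
$$\Phi_i(x)\le \mathcal O(\Phi_j,\max\{i,j,x\})\quad\text{for all } x \text{ and all indices } j \text{ of } f .$$
Let $C(\mathcal O)$ be the set of $f\in R$ that have such an index. These are the *everywhere $\mathcal O$-compressed* functions.

In this notation, Theorem 4 of [2] gives for each $\mathcal O:R\to R$ a strong $M$ with $C(\mathcal O)\subseteq S_M$, and for each strong $M$ a general recursive $\mathcal O$ with $S_M\subseteq C(\mathcal O)$. Alternating the two halves produces an increasing chain, but does not produce a set that has both forms. The obstacle is that compression quantifies over all programs for $f$, and these cannot be recognized even in the limit.

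## 2. Rounds and Audits

We let an operator consult its oracle in *rounds*. In each round it makes a *request* $n$ and receives $g{\restriction}n$. It waits forever if one of these values is undefined. We assume that successive requests increase, since other requests can be answered from memory. The *use* of a halting run is its last request, or 0 if there is none.

For $1\le k\le\infty$, a *$k$-round operator* makes at most $k$ requests on every oracle and input. The case $k=\infty$ imposes no restriction.

**Example.** The operator $\max\{g(0),\dots,g(2m)\}$ has one round, as do the operators displayed in Applications 1 and 2 of [2]. The operator $g(g(m))$ has two.

A run *stalls* if it computes forever without making another request. An operator $\mathcal O:R\to R$ never stalls, because finitely many answers always extend to a recursive function.

Finitely many $k$-round runs on the same oracle, none of which stalls, can be carried out *side by side* in $k$ rounds. To do so, advance each run until it halts or makes a request, make the largest of these requests, and repeat. Any request may also be enlarged without using another round.

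**Definition.** An operator $A$ is an *audit* for $M$ if, for all $f\in R$ and $m\ge\mu(f)$, the run $A(f,m)$ halts with a verdict *pass* or *fail*, where

- *pass* implies that $\phi_{M(f\restriction m)}(x)=f(x)$ for all $x\le m$;
- *fail* implies that $M(f{\restriction}s)\ne M(f{\restriction}m)$ for some $s>m$.

$M$ is *$k$-strong* if it has a $k$-round audit.

An upper bound on an index is the kind of additional information studied by Freivalds and Wiehagen [5]. Here only the audit receives it.

*A machine is $\infty$-strong if and only if it is strong on $R$.* If $M$ is strong, then one of the two conclusions above is true, and an audit can search for both. Conversely, if $M$ has an audit and converges to $i$ on $f\in R$, then the verdict is *pass* for all large $m$, so $\phi_i=f$.

## 3. Clocks

A *clock* is an operator $T$ such that $T(f,m)$ halts whenever $f\in R$ and $m\ge\mu(f)$. Clocks read the values of a function, whereas compression operators read running times. This section converts each into the other without adding rounds. For $k=\infty$, the ideas in Lemmas 2 and 3 come from the proof of Theorem 4 in [2]. For each fixed $k$, all our constructions are uniform.

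**Lemma 1.** For each general recursive $k$-round $Q$ there is a general recursive $k$-round $\mathcal O$ with the following property. Suppose that $\phi_i=f\in R$, and that $\Phi_i^*(m)\le Q(\Phi_j,m)$ for all $m\ge c$ and all indices $j\le m$ of $f$. Then $\mathrm{pad}(i,s)$ is an $\mathcal O$-compression index for every $s\ge c$.

*Proof.* Put
$$\mathcal O(g,m)=\max\{\Phi_{\mathrm{pad}(i,s)}(x): i,s,x\le m,\ \Phi_i(x)\le Q(g,m)\}.$$
If $s\ge c$ and $m=\max\{\mathrm{pad}(i,s),j,x\}$, then $m\ge i,s,x,j,c$. So, when $j$ is an index of $f$, the number $\Phi_{\mathrm{pad}(i,s)}(x)$ occurs in the maximum defining $\mathcal O(\Phi_j,m)$. ∎

**Lemma 2.** For each $k$-round clock $T$ there is a general recursive $k$-round $\mathcal O$ with the following property. Suppose that $\phi_i=f\in R$, that $c\ge i$, and that $\Phi_i^*(m)\le T(f,m)$ for all $m\ge c$. Then $\mathrm{pad}(i,s)$ is an $\mathcal O$-compression index for every $s\ge c$.

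*Proof.* By Lemma 1, it suffices to find a general recursive $k$-round $Q$ and a recursive map $m\mapsto m'\ge m$ such that
$$Q(\Phi_j,m)\ge T(\phi_j,m')\quad\text{whenever } j\le m \text{ and } \phi_j\in R. \tag{1}$$

*Case $k=\infty$.* Take $m'=m$. For each $j\le m$, dovetail the run $T(\phi_j,m)$ with a search for a $y$ such that $\Phi_j(y)\ne g(y)$, until one of them ends. If $g$ is total and there is no such $y$, then $\phi_j$ is total and the run halts. Let $Q(g,m)$ be the largest value of $T$ obtained. Then (1) holds.

*Case $k<\infty$.* We must now prevent $T$ from stalling on a partial $\phi_j$. For $r\le k$, let $u(e,j,r,m)$ be an index of the following program:

> "Compute $m'=\phi_e(m)$. Simulate $T(\phi_j,m')$ until $r$ requests have been answered. Let $n$ be the last of them, or 0 if $r=0$. Behave as the function $\phi_j{\restriction}n$ followed by zeros."

The function $u$ is total recursive. The recursion theorem gives an $e$ such that
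$$\phi_e(m)=\max\bigl(\{m\}\cup\{u(e,j,r,m):j\le m,\ r\le k\}\bigr).$$
Put $m'=\phi_e(m)$.

For $j\le m$, the run $T(\phi_j,m')$ never stalls. Indeed, after $r$ answers it is in the same state as the run of $T$ with input $m'$ on a total function that has an index at most $m'$. That run halts.

To compute $Q(g,m)$, advance all the runs $T(\phi_j,m')$, $j\le m$, until each halts or makes a request. Ask for $g{\restriction}n$, where $n$ is the largest request. Discard those $j$ for which $\Phi_j{\restriction}n\ne g{\restriction}n$. For every other $j$, the values $\phi_j{\restriction}n$ are defined, so its request can be answered. Repeat this procedure. After at most $k$ rounds all remaining runs halt. Output their largest value.

If $g=\Phi_j$, then $j$ is never discarded, and (1) follows. ∎

For the converse we need programs that copy a different rival in each round. Let $\mathcal O:R\to R$, and let $J=(j_1,\dots,j_l)$ be a nonempty sequence. Put $j_r=j_l$ for $r>l$. The recursion theorem and padding give a recursive function $p=p(i,x,J)$, with $p$ at least as large as $i$, $x$ and the code of $J$, such that

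> $\phi_p(y)=$ "Simulate $\mathcal O(\Phi_p,p)$, answering each request $n\le y$ by computing $\Phi_p{\restriction}n$. If a request exceeds $y$, and it is the $r$-th request, output $\phi_{j_r}(y)$. If the run halts before this happens, output $\phi_i(y)$."

**Definition.** Let $f$ be a partial function. The index $p=p(i,x,J)$ is an *$\mathcal O$-challenge to $i$ on $f$* if

- $\mathcal O(\Phi_p,p)$ halts;
- $\phi_p$ and $f$ are defined and equal below the use of this run;
- $\Phi_i(x)>\mathcal O(\Phi_p,p)$.

The challenges can be enumerated from the graph of $f$.

**Lemma 3.** Let $\mathcal O:R\to R$ have $k$ rounds.

(a) If $\phi_i=f\in R$ and $p$ is a challenge to $i$ on $f$, then $\phi_p=f$ and $i$ is not an $\mathcal O$-compression index.

(b) There is a $k$-round clock $T$ such that, whenever $f\in R$ and $i$ has no challenge on $f$,
$$\Phi_i^*(m)\le T(f,m)\quad\text{for all } m\ge\max\{i,\mu(f)\}.$$

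*Proof.* (a) The function $\phi_p$ equals $f$ below the use and equals $\phi_i$ from there on. Since $p=\max\{i,p,x\}$, the compression inequality fails for $p$ and $x$.

(b) Given $f$ and $m$, the clock will find a single $J$ with the following property. For all $i,x\le m$, the run $\mathcal O(\Phi_p,p)$ with $p=p(i,x,J)$ halts, and $\phi_p$ equals $f$ below its use. The clock outputs the largest value of these runs. The required inequality then follows from the definition of a challenge.

*Case $k=\infty$.* Search for such a $J$. The search succeeds because $J=(j)$ works whenever $\phi_j=f$. To see this, note that by induction every request is answered, and that the run cannot stall. If it made infinitely many requests, then $\phi_p=f$, and $\mathcal O$ would diverge on the recursive function $\Phi_p$.

*Case $k<\infty$.* Start the runs for all $i,x\le m$ and all $J\in\{0,\dots,m\}^k$. For $r=1,\dots,k$, do the following:

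> "Advance each remaining run until it halts or makes its $r$-th request. Let $n$ be the largest request, and ask for $f{\restriction}n$. By dovetailing, find $j\le m$ with $\phi_j{\restriction}n=f{\restriction}n$. Discard every $J$ whose $r$-th entry is not $j$."

The search for $j$ succeeds if $m\ge\mu(f)$. By induction on $r$, each remaining $\phi_p$ equals $f$ below the latest request of its run, so that request can be answered. At the end exactly one $J$ remains. Its runs can make no more requests and cannot stall, so they halt. ∎

## 4. Strong Identification on R

In the following theorem a $k$-strong machine is understood to be given together with its audit, and $2\cdot\infty-1=\infty$.

**Theorem 1.** Let $1\le k\le\infty$.

1. From a $k$-round $\mathcal O:R\to R$ one can construct a $k$-strong $M$ with $C(\mathcal O)\subseteq S_M$.
2. From a $k$-strong $M$ one can construct a general recursive $k$-round $\mathcal O$ with $S_M\subseteq C(\mathcal O)$.
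3. From a $k$-strong $M$ one can construct a $k$-strong $M^*$ and a general recursive $(2k-1)$-round $\mathcal O^*$ such that
$$S_M\subseteq S_{M^*}=C(\mathcal O^*).$$
On every $f\in C(\mathcal O^*)$, the machine $M^*$ converges to an $\mathcal O^*$-compression index.

Theorem 4 of [2] is the case $k=\infty$ of parts 1 and 2.

*Proof.* **1.** Say that $i$ is *eliminated* on $f$ if $\phi_i(y)$ converges to a value other than $f(y)$ for some $y$, or if $i$ has an $\mathcal O$-challenge on $f$.

> $M(f{\restriction}s)=$ "Search for $s$ steps, using only $f{\restriction}s$, for eliminations of indices below $s$. Output the least index not found to be eliminated."

*$M$ is $k$-strong.* Let $T$ be the clock of Lemma 3. The audit computes $T(f,m)$, with its first request enlarged to at least $m+1$. It also computes $i=M(f{\restriction}m)$, which is at most $m$. It says *pass* if $\Phi_i^*(m)\le T(f,m)$ and $\phi_i$ equals $f$ on $[0,m]$. Otherwise it says *fail*. If $f\in R$ and $m\ge\mu(f)$, then by Lemma 3(b) a failed $i$ is eliminated, so $M$ later abandons it.

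*$C(\mathcal O)\subseteq S_M$.* By Lemma 3(a), a compression index for $f$ is not eliminated. Hence $M$ converges on $f$, and being strong, it identifies $f$.

**2.** Define a $k$-round clock $T$ as follows. Run the audit, with its first request enlarged to at least $m$. Output $m+\Phi^*_{M(f\restriction m)}(m)$ on *pass*, and $m$ on *fail*.

If $M$ converges to $i$ on $f\in R$, then $\Phi_i^*(m)\le T(f,m)$ for all large $m$. Lemma 2 therefore gives the required $\mathcal O$. We note for later use that $C(\mathcal O)$ also contains every function with a program of bounded cost, since $T(f,m)\ge m$.

**3.** Let $\mathcal O_0$ be the operator of part 2. Given $\mathcal O_n$, let $p_n$ be its function $p$ from Section 3, and let $T_n$ be its clock from Lemma 3. Let $\mathcal O_{n+1}$ be the pointwise maximum of $\mathcal O_n$ and the operator that Lemma 2 assigns to $T_n$. This gives an effective sequence
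$$\mathcal O_0\le\mathcal O_1\le\cdots$$
of general recursive $k$-round operators.

Call $i$ *good* for $f\in R$ if $\phi_i=f$ and $i$ has no $\mathcal O_i$-challenge on $f$. Lemmas 3(b) and 2 give
$$i\text{ good for }f,\ s\ge i\ \Longrightarrow\ \mathrm{pad}(i,s)\text{ is an }\mathcal O_{i+1}\text{-compression index for }f. \tag{2}$$
We shall make both $S_{M^*}$ and $C(\mathcal O^*)$ equal to the set of functions that have a good index.

Start with the diagonal operator $D(g,m)=\mathcal O_m(g,m)$. As in the union theorem of McCreight and Meyer [8], we shall occasionally lower it to exclude an unwanted index $i$. There is an additional difficulty here. The operator must verify that a fast rival agrees with $\phi_i$, although $\phi_i$ may diverge. We use $D$ itself as the time limit for this verification. An index that exceeds this limit against a correct rival is excluded anyway.

*Construction of $\mathcal O^*$.* Let $V_i$ be the set of $\mathcal O_i$-challenges to $i$ on the partial function $\phi_i$. These sets are uniformly recursively enumerable. Let $t_i$ be the least $t$ such that a member of $V_i$ smaller than $t$ is enumerated within $t$ steps. Put $t_i=\infty$ if $V_i$ is empty. The relation $m<t_i$ is decidable.

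Let $g$ be total, let $i\le m$, and let $n$ be the use of $\mathcal O_i(g,m)$. Say that $g$ *confirms* $(i,m)$ if $m=p_i(i,x,J)$ for some $x$ and $J$ such that

- (i) $\Phi_m{\restriction}n=g{\restriction}n$;
- (ii) for all $y<n$, we have $\Phi_i(y)\le D(g,\max\{m,y\})$ and $\phi_i(y)=\phi_m(y)$;
- (iii) $\Phi_i(x)>\mathcal O_i(g,m)$.

This is decidable from $g$. The number $x$ and the code of $J$ are at most $m$, and the two values in (ii) are compared only after both are known to exist. If $g$ confirms $(i,m)$, then $m\in V_i$. Define

> $\mathcal O^*(g,m)=$ "Let $l$ be the least $i\le m$ such that $m<t_i$ and $g$ confirms $(i,m)$. If there is none, let $l=m$. Output $\mathcal O_l(g,m)$."

Thus $\mathcal O^*$ is general recursive and $\mathcal O^*\le D$.

*$\mathcal O^*$ needs at most $2k-1$ rounds.* First carry out the runs $\mathcal O_i(g,m)$, $i\le m$, side by side. Let $N$ be their largest use. Then carry out the runs $D(g,y)$, $m\le y\le\max\{m,N\}$, side by side. Nothing else is needed from $g$. If the first group takes $k$ rounds, then $N$ is known when its last request is made. That request can be combined with the first request of the second group.

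*Each level is eventually respected.* Put
$$b_n=\max\bigl(\{n\}\cup\{t_i:i<n,\ t_i<\infty\}\bigr).$$
Suppose that $m\ge b_n$ and $i<n$. Either $m\ge t_i$, or $V_i$ is empty and nothing confirms $(i,m)$. Hence $l\ge n$, and
$$\mathcal O^*(g,m)\ge\mathcal O_n(g,m)\quad\text{for all total } g \text{ and all } m\ge b_n. \tag{3}$$

*If $i$ is good for $f$, then $\mathrm{pad}(i,b_{i+1})$ is an $\mathcal O^*$-compression index for $f$.* The compression inequalities for this index involve only arguments $m\ge b_{i+1}$. So the claim follows from (2) and (3).

*Every $\mathcal O^*$-compression index $i$ for $f$ is good.* Suppose not. Then $V_i$ has a least element $p=p_i(i,x,J)$, where $x$ and $J$ witness the challenge. By Lemma 3(a), $\phi_p=f$. By the minimality of $p$, we have $p<t_i$.

We claim that $\Phi_p$ confirms $(i,p)$. Conditions (i) and (iii), and the agreement in (ii), hold because $p$ is a challenge. The time bound in (ii) holds because $i$ is a compression index and $p\ge i$:
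$$\Phi_i(y)\le\mathcal O^*(\Phi_p,\max\{p,y\})\le D(\Phi_p,\max\{p,y\}).$$
Thus $l\le i$ in the computation of $\mathcal O^*(\Phi_p,p)$, and
$$\mathcal O^*(\Phi_p,\max\{i,p,x\})=\mathcal O^*(\Phi_p,p)\le\mathcal O_i(\Phi_p,p)<\Phi_i(x).$$
This contradicts the choice of $i$.

It follows that $C(\mathcal O^*)$ is exactly the set of functions with a good index.

*Construction of $M^*$.* Proceed as in part 1, but test each index $i$ against $\mathcal O_i$-challenges. If $i$ is the index selected on $f{\restriction}s$, output $\mathrm{pad}(i,b_{i+1,s})$, where
$$b_{n,s}=\max\bigl(\{n\}\cup\{t_j:j<n,\ t_j\le s\}\bigr).$$
The numbers $b_{n,s}$ are computable, and $b_{n,s}=b_n$ for all large $s$.

The audit runs $T_0(f,m),\dots,T_m(f,m)$ side by side. It then applies the test of part 1 to the selected $i\le m$, with the bound $T_i(f,m)$. A failed $i$ is later abandoned, and the conjecture then changes because pad is one-one. So $M^*$ is $k$-strong.

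By Lemma 3(b), the indices that are not eliminated on $f\in R$ are exactly the good ones. If there is none, $M^*$ diverges. Otherwise it converges to $\mathrm{pad}(i,b_{i+1})$ for the least good $i$, and this is an $\mathcal O^*$-compression index. Therefore $S_{M^*}=C(\mathcal O^*)$.

Finally, an $\mathcal O_0$-compression index $i$ is also an $\mathcal O_i$-compression index, so it is good by Lemma 3(a). Hence $S_M\subseteq C(\mathcal O_0)\subseteq S_{M^*}$. ∎

**Remark.** For arbitrary measures, the passage from $M$ to $M^*$ cannot be omitted. A total program of cost identically zero is a compression index for every $\mathcal O:R\to R$, whereas a strong machine need not identify anything.

The equality extends to honesty. A function $f\in R$ is *$\mathcal H$-honest* if it has an index $i$ with $\Phi_i(x)\le\mathcal H(f,x)$ for almost all $x$.

**Corollary.** For the machine $M^*$ constructed above, there is an $\mathcal H:R\to R$ such that the following are equivalent for $f\in R$:

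- $M^*$ identifies $f$;
- $f$ is everywhere $\mathcal O^*$-compressed;
- $f$ is $\mathcal H$-honest.

*Proof.* By Theorem 5(2) of [2], for each machine strong on $R$ there is a $\mathcal B:R\to R$ such that all recursive functions it identifies are $\mathcal B$-honest. Take such a $\mathcal B$ for $M^*$.

Put $\mathcal H(f,x)=0$ if there are $i\le s\le x$ such that $M^*(f{\restriction}s)\ne M^*(f{\restriction}(s+1))$ and $x$ is the least $y\ge s$ with $\Phi_i(y)>0$. Otherwise put $\mathcal H(f,x)=\mathcal B(f,x)$.

If $f\in S_{M^*}$, only finitely many values are changed, so $f$ is $\mathcal H$-honest. Conversely, suppose that $i$ witnesses the $\mathcal H$-honesty of some $f\notin S_{M^*}$. Then $M^*$ changes its conjecture at arbitrarily large $s$, which forces $\Phi_i(y)=0$ for all large $y$. So $\Phi_i$ is bounded, and $f\in C(\mathcal O_0)\subseteq S_{M^*}$, a contradiction. ∎

## 5. The Need for Rounds

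It is suggested in [2] that fairly simple operators already yield very powerful machines. We now show that they do not yield all strong machines.

**Theorem 2.**

1. For each finite $k\ge1$ there is a $(k+1)$-strong $M$ that, for every $k$-round $\mathcal O:R\to R$, identifies a 0-1 valued function outside $C(\mathcal O)$. Consequently, no $k$-strong machine identifies all the 0-1 valued functions in $S_M$.
2. Let $E$ be a $\Sigma^0_3$ set of programs for operators $R\to R$. There is an $M$ strong on $R$ that, for every $\mathcal O$ with a program in $E$, identifies a 0-1 valued function outside $C(\mathcal O)$.

In part 2, $\Sigma^0_3$ cannot be replaced by $\Pi^0_3$, since the set of all programs for operators $R\to R$ is $\Pi^0_3$.

Both parts come from the next lemma. Its construction leaves one argument unassigned, as in the anomaly arguments of Case and Smith [4]. It fills later arguments by the usual diagonalization for a recursive tree without recursive paths.

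**Lemma 4.** Let $A_0,A_1,\dots$ be an effective list of operators, each of which makes only finitely many requests on every recursive oracle and input. They are allowed to stall. Then there is an $M$ strong on $R$ that, whenever $A_e:R\to R$, identifies a 0-1 valued $f_e\notin C(A_e)$. If all the $A_e$ have $k$ rounds, with $k$ finite, then $M$ is $(k+1)$-strong.

*Proof.* We enumerate a partial function $f_e$ in steps $t=0,1,\dots$. By the recursion theorem and padding, the construction may use an index $d(e)>e$ of $f_e$, with $d$ recursive. Write $\bar v=1$ if $v=0$, and $\bar v=0$ otherwise.

> "Put $f_e{\restriction}(e+1)=0^e1$ and begin stage 0.
>
> *Stage $i$.* Let $x$ be the least unassigned argument. Leave it unassigned, and set the *frontier* $n$ to $x+1$. For $b=0,1$, compute an index $j_b$ of the function that equals $b$ at $x$ and $f_e$ elsewhere. Set up the two runs $A_e(\Phi_{j_b},\max\{i,j_b,x\})$. Repeat the following *phase*.
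>
> (a) Answer any pending requests. Advance each run until it halts or makes a new request. Do one unit of this work per step.
>
> (b) Suppose (a) is completed at step $t$. Choose $n'>n+t$ at least as large as the pending requests. For each $q<n'-n$, put $f_e(n+q)=\overline{\phi_q(n+q)}$ if $\Phi_q(n+q)\le t$, and $f_e(n+q)=0$ otherwise. Move the frontier to $n'$.
>
> (c) If both runs have halted, let $v$ be the larger of their values. Put $f_e(x)=\overline{\phi_i(x)}$ if $\Phi_i(x)\le v$, and $f_e(x)=0$ otherwise, and begin stage $i+1$."

Parts (b) and (c) belong to step $t$, and the next phase starts at step $t+1$. By the frontier of a phase we mean the frontier at its beginning. Pending requests never exceed the frontier, and both $\phi_{j_b}$ are defined below it. So these requests can always be answered.

*Each stage has finitely many phases.* Otherwise $f_e$ would be defined everywhere except at $x$. Both $\Phi_{j_b}$ would then be recursive, and one of the runs would make infinitely many requests. If $A_e$ has $k$ rounds, each stage has at most $k+1$ phases.

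*If $A_e:R\to R$, then $f_e$ is total and $f_e\notin C(A_e)$.* No run stalls, so all phases and all stages end. Suppose that $\phi_i=f_e$. At stage $i$ we must have $\Phi_i(x)>v$, since otherwise $f_e(x)\ne\phi_i(x)$. For $b=f_e(x)$, the program $j_b$ computes $f_e$, and
$$\Phi_i(x)>A_e(\Phi_{j_b},\max\{i,j_b,x\}).$$
So $i$ is not a compression index.

*Construction of $M$.* There are two kinds of *evidence* that a total function $f$ is not $f_e$:

- (E1) an argument $y$ at which $f_e(y)$ is defined and differs from $f(y)$;
- (E2) a step $t$ of a phase with frontier $n$, and a $q\le t$, such that $\Phi_q(n+q)\le t$ and $\phi_q(n+q)=f(n+q)$.

Put $M(f{\restriction}s)=d(e)$ if $f{\restriction}s$ begins with $0^e1$ and no evidence is visible from $f{\restriction}s$ and the first $s$ steps of the construction of $f_e$. Otherwise put $M(f{\restriction}s)=s$. If $f$ begins with $0^e1$ and evidence exists, then $M$ diverges on $f$.

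*$M$ identifies every total $f_e$.* There is no evidence (E1) for $f=f_e$. Suppose there were evidence (E2). Since $f_e$ is total, the phase in question ends, at some step $t'\ge t$. Part (b) then makes $f_e(n+q)\ne\phi_q(n+q)$, a contradiction.

*The audit.* On input $m$, compute for each $e<m$ the frontier of the phase containing step $m$. Make a first request that exceeds $m$, and exceeds $n+m$ for each such frontier $n$.

If $f{\restriction}m$ begins with no string $0^e1$, or if $M$ has already found evidence, say *fail*. This is correct, since in these cases $M(f{\restriction}m)=m$ and $M(f{\restriction}(m+1))>m$.

Otherwise $M(f{\restriction}m)=d(e)$. Follow the construction of $f_e$ from step $m$ to the end of the current stage. On entering a new phase, with frontier $n$, request $f{\restriction}(n+m+1)$. Throughout, look for evidence (E2) with $q\le m$, and say *fail* if it appears. If the stage ends first, then $f_e$ is defined on $[0,m]$. Say *pass* if it agrees with $f$ there, and *fail* otherwise. These verdicts are correct.

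The audit halts when $f\in R$ and $m\ge\mu(f)$. The stage has finitely many phases, and in a phase that never ends, $q=\mu(f)$ eventually supplies evidence (E2). Finally, the audit uses one round for each phase it visits, which gives the bound $k+1$. ∎

*Proof of Theorem 2.* **1.** Let $A_e$ be the $e$-th oracle algorithm, modified to stall instead of making a $(k+1)$-st request. Apply Lemma 4. The last assertion follows from Theorem 1(2).

**2.** Since totality is $\Pi^0_2$-complete, there is a recursive $w$ such that $e\in E$ if and only if $\phi_{w(e,c)}$ is total for some $c$. Let $A_{\langle e,c\rangle}$ run algorithm $e$, but compute $\phi_{w(e,c)}(r-1)$ before making its $r$-th request.

If $\phi_{w(e,c)}$ is not total, the number of requests is bounded. If it is total, then $e\in E$, and $A_{\langle e,c\rangle}$ computes the same operator as $e$ and halts on recursive oracles. So Lemma 4 applies, and every operator with a program in $E$ occurs in the list. ∎

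## 6. Applications

**1.** Application 4 of [2] considers, for recursive $h$ and $\sigma$, the set $B(h,\sigma)$ of those $f\in R$ that have an index $i$ with
$$\Phi_i(x)<\sum_{z\le\sigma(j,x)}h(z,\Phi_j(z))\quad\text{for all } x>i \text{ and all indices } j>i \text{ of } f.$$
It is remarked there, without proof, that this formula does not give the full power of strong machines. We can say exactly what it gives.

**Proposition 1.** A set $S\subseteq R$ is contained in some $B(h,\sigma)$ if and only if a 1-strong machine identifies all of $S$.

*Proof.* Given $h$ and $\sigma$, define
$$Q(g,m)=m+\max_{j,x\le m}\ \sum_{z\le\sigma(j',x)}h(z,t_{j,z}).$$
Here $j'=\mathrm{pad}(j,m+1)$, and $t_{j,z}$ is $\Phi_{j'}(z)$ if $\Phi_j(z)=g(z)$, and 0 otherwise. This operator is general recursive and has one round. If $i$ witnesses $f\in B(h,\sigma)$, the hypothesis of Lemma 1 holds with $c=\max\{i,\Phi_i^*(i)\}$. Now apply Theorem 1(1).

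Conversely, Theorem 1(2) gives a general recursive one-round $\mathcal O$ with $S\subseteq C(\mathcal O)$. Its use $r(m)$ is recursive and independent of the oracle. Put
$$H(t)=1+\max\{\mathcal O(g,m):m\le t,\ g(z)\le t\text{ for all }z<r(m)\}.$$
Let $h(z,t)=H(\max\{z,t\})$, and let $\sigma(j,x)=\max\{m,r(m)\}$, where $m=\max\{j,x\}$. The summand for which $\max\{z,\Phi_j(z)\}$ is largest exceeds $\mathcal O(\Phi_j,m)$. Hence $C(\mathcal O)\subseteq B(h,\sigma)$. ∎

By Theorem 2(1), the formula describes the first level of an infinite strict hierarchy.

**2.** A different formula would not suffice either. Let $F(h,g,m)$ be any algorithm with two oracles that halts whenever $h,g\in R$. The programs for $F(\phi_a,\cdot,\cdot)$ obtained by substituting indices $a$ of total functions form a $\Sigma^0_3$ set. By Theorem 2(2), there is one strong machine whose 0-1 valued functions lie in no single $C(F(h,\cdot,\cdot))$ with $h\in R$. In contrast, Theorem 3 of [2] describes the machines strong on the partial recursive functions by one formula with a recursive parameter.

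Nor is it enough to allow a number of rounds bounded by a recursive function of $m$. To see this, apply Lemma 4 to the list of algorithms "compute $\phi_b(m)$, then run algorithm $e$, stalling if it attempts more than $\phi_b(m)$ requests."

**3.** The machine in Theorem 4 of [2] tries the indices in order, so its proof gives a bound of $i$ mind changes on a function with compression index $i$. Lemma 3 allows the weighted voting of Barzdin and Freivalds [1], which was devised for enumerable classes of total functions, to be used instead.

**Proposition 2.** For every $\mathcal O:R\to R$ there is a machine, strong on $R$, that identifies each function having an $\mathcal O$-compression index $i$ with at most $\ell+2\log_2(\ell+1)+1$ mind changes. Here $\ell$ is the binary length of $i+1$.

*Proof.* Give each index $i$ the weight $2^{1-\ell}/(\ell(\ell+1))$. These weights sum to 1. Eliminate indices as in Theorem 1(1). By Lemma 3(b), an index that is never eliminated on $f\in R$ computes $f$.

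The machine works in epochs $t=1,2,\dots$. Let $W$ be the weight not yet eliminated at the start of epoch $t$, and let $\varepsilon=2^{-t-2}$. Choose a finite set $Z$ of remaining indices with weight at least $(1-\varepsilon)W$. Conjecture an index, at least $t$, of the program

> "On input $x$, output $v$ as soon as members of $Z$ of total weight greater than $W/2$ have returned $v$ on $x$."

End the epoch when the remaining weight falls below $(\frac12+2\varepsilon)W$.

If an epoch never ends, the members of $Z$ that are never eliminated weigh more than $W/2$, so the conjecture computes $f$. If every epoch ends, the machine diverges. It is therefore strong on $R$.

After $t$ completed epochs, the remaining weight is at most $2^{-t}\prod_{u\ge1}(1+2^{-u})<2^{2-t}$. A compression index is never eliminated. Comparing with its weight gives $t<\ell+1+\log_2(\ell(\ell+1))$. ∎

## 7. Open Problems

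① Can $2k-1$ be replaced by $k$ in Theorem 1(3) for every complexity measure? The two numbers agree when $k=1$ or $k=\infty$.

② Can $\mathcal O^*$ be made monotone in its function argument? Our construction does not guarantee this.

## 8. Conclusion

Comparison with rival programs describes strong inference exactly, provided that the machine may first be enlarged. One operator then determines both which recursive functions are identified and how efficient the final conjecture is.

That operator cannot always be simple. The number of times it must return to a rival's running time corresponds to the number of rounds of experiments needed to audit a conjecture. No finite number of rounds, and no recursive bound on that number, gives operators adequate for all strong machines.

## References

1. Barzdin, J. M. and Freivalds, R., On the prediction of general recursive functions. *Soviet Math. Dokl.* 13 (1972), 1224–1228.
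2. Blum, L. and Blum, M., Inductive inference: a recursion theoretic approach. Memorandum ERL-M386, University of California, Berkeley, 1973. (Theorem numbers refer to this memorandum.) See also *Information and Control* 28 (1975), 125–155.
3. Blum, M., A machine-independent theory of the complexity of recursive functions. *J. ACM* 14 (1967), 322–336.
4. Case, J. and Smith, C., Comparison of identification criteria for machine inductive inference. *Theoret. Comput. Sci.* 25 (1983), 193–220.
5. Freivalds, R. and Wiehagen, R., Inductive inference with additional information. *EIK* 15 (1979), 179–185.
6. Gold, E. M., Language identification in the limit. *Information and Control* 10 (1967), 447–474.
7. Kinber, E. and Zeugmann, T., Inductive inference of almost everywhere correct programs by reliably working strategies. *EIK* 21 (1985), 91–100.
8. McCreight, E. M. and Meyer, A. R., Classes of computable functions defined by bounds on computation. *Proc. 1st ACM STOC* (1969), 79–88.
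9. Stephan, F. and Zeugmann, T., On the uniform learnability of approximations to non-recursive functions. *Proc. ALT* (1999), 276–290.
10. Wiehagen, R., Characterization problems in the theory of inductive inference. *Proc. ICALP* (1978), 494–508.
11. Zeugmann, T., A-posteriori characterizations in inductive inference of recursive functions. *EIK* 19 (1983), 559–594.
12. Zeugmann, T., On the synthesis of fastest programs in inductive inference. *EIK* 19 (1983), 625–642.
13. Zeugmann, T., On the power of recursive optimizers. *Theoret. Comput. Sci.* 62 (1988), 289–310.
14. Zeugmann, T., On the interplay between inductive inference of recursive functions, complexity theory and recursive numberings. *Proc. CiE* (2020).
15. Zeugmann, T. and Zilles, S., Learning recursive functions: a survey. *Theoret. Comput. Sci.* 397 (2008), 4–56.
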